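\documentclass[twocolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\title{Approximate feedback Nash equilibria of networked linear quadratic dynamic games can require long-range feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite-horizon, discrete-time, linear quadratic games are studied in which scalar subsystems are coupled along a graph and every player acts at every node. With one player, the optimal gain is known to decay exponentially with distance. With two players, locality is shown to fail even approximately. There are games on trees of bounded degree, with an arbitrarily small system matrix, size-independent bounds on the weights and a unique feedback Nash equilibrium, in which every $\varepsilon_0$-equilibrium in linear state feedback uses measurements from more than half the diameter away. The tolerance $\varepsilon_0>0$ refers to the worst initial state and does not depend on the size of the tree. Exponential decay is recovered under a weak-coupling condition that is sharp up to a constant factor. For homogeneous games on long cycles, the range needed for tolerance $\varepsilon$ is of order $\varepsilon^{-1/2}$ in the worst case.
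\end{abstract}

\section{Introduction}\label{sec:intro}
Dynamic games describe systems steered by several decision makers with different objectives (\cite{BO}). Many such systems are networks, in which a strategy can be implemented only if each actuator relies on nearby measurements (\cite{CM}). For linear quadratic games, feedback Nash equilibria (FNE) are determined by coupled algebraic equations (\cite{Monti}), which are best understood when the state is scalar. \cite{NSM} represent their solutions graphically. With positive weights, they deduce that a FNE always exists, that it is unique for a stable plant, and that there are $2^N-1$ for $N$ players and a strongly unstable plant (see \cite{CBZ} for discounted costs). It is natural to ask what happens when many scalar subsystems are interconnected, and above all whether an equilibrium can then be implemented locally.

For one player the answer is positive. Optimal gains of spatially invariant systems are localised (\cite{BPD}). On a general graph, \cite{Shin} prove that uniform stabilisability and detectability imply exponential decay of the optimal gain. If the graph has subexponential growth, truncating the gain to range $r$ then incurs a loss that is exponentially small in $r$, uniformly over unit initial states (see also \cite{ZLL}). For games with one player per node, locality has been established for an explicitly solvable model (\cite{LS}), for short horizons or directed interactions (\cite{CR24}), and for strategies that are not full state feedback (\cite{CR26,NT}). Sparse approximations of FNE are computed in \cite{Liu}. We are not aware of a published lower bound on the range that an approximate FNE must have.

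This paper shows that the theorem of \cite{Shin} has no counterpart for FNE, and that no slower rate of decay can replace it. The players act at all nodes and have network-wide costs, as the single player does there. Strategies are linear state feedbacks, and the gain from a deviation is measured at the worst initial state. The main result, Theorem~\ref{th:main}, gives two-player games with nearest-neighbour coupling in which \emph{every} approximate equilibrium, at a fixed tolerance, has a range exceeding half the diameter of the network. The plant is fully actuated and arbitrarily stable, and the FNE is unique and has bounded gains. The weights grow as the plant is made more stable, but not with the size of the network. The conclusion survives small perturbations of the system and weight matrices.

Two further results identify classes in which a bounded range does suffice. Under weak coupling, which Theorem~\ref{th:main} shows to be the right condition up to a constant, range $O(\log(1/\varepsilon))$ achieves tolerance $\varepsilon$ on graphs of polynomial growth (Theorem~\ref{th:weak}). For homogeneous games on cycles, range $O(\varepsilon^{-1/2})$ suffices and cannot be improved (Theorem~\ref{th:cycle}). Here the obstruction is a fold in the set of scalar equilibria.

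Section~\ref{sec:prelim} introduces the class of games. Section~\ref{sec:structure} derives size-independent descriptions of approximate equilibria, from which the three theorems are obtained in Section~\ref{sec:range}. Section~\ref{sec:example} contains numerical illustrations and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}
Consider a finite connected graph with distance $\dist$ and one scalar state at each node. A matrix indexed by the nodes has \emph{range} $r$ if its entry $(j,l)$ vanishes whenever $\dist(j,l)>r$. The Euclidean and spectral norms are written $|\cdot|$ and $\|\cdot\|$, and $\sym M=(M+M^\top)/2$. The dynamics and costs are
\begin{align}
x(k+1)&=Ax(k)+\sum_{i=1}^N u_i(k),\label{eq:sys}\\
J_i&=\sum_{k=0}^\infty\big(x(k)^\top Q_ix(k)+|u_i(k)|^2\big),\label{eq:cost}
\end{align}
with $x(0)=x_0$ and symmetric $Q_i\succ0$, $i=1,\ldots,N$. This is a \emph{network game} if $A$ and all $Q_i$ have range $1$. On a single node it is the game of \cite{NSM}, normalised so that $a=A$ and $\sigma_i=Q_i$.

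The strategies are $u_i=-K_ix$. The gains $K=(K_1,\ldots,K_N)$ are \emph{admissible} if $F=A-\sum_iK_i$ has spectral radius less than one. They have range $r$ if every $K_i$ does.

\begin{definition}\label{def:eps}
Admissible gains $K$ form an $\varepsilon$-FNE if
\[
J_i(x_0,K_i,K_{-i})\le J_i(x_0,L,K_{-i})+\varepsilon|x_0|^2
\]
for all $i$, all $x_0$ and all $L$, of any range, such that $(L,K_{-i})$ is admissible. A FNE is a $0$-FNE.
\end{definition}

For $N=1$ this is the measure of suboptimality used by \cite{Shin}. For admissible gains, $J_i=x_0^\top P_ix_0$, where
\begin{equation}\label{eq:lyap}
P_i=Q_i+K_i^\top K_i+F^\top P_iF .
\end{equation}
Write $P=\sum_iP_i$, $Q=\sum_iQ_i$ and $G=(I+P)^{-1}$, and define the residuals $E_i=K_i-P_iF$. The following statement is a form of the policy improvement step of \cite{Hewer}.

\begin{lemma}\label{le:res}
Let $K$ be admissible.
\begin{enumerate}[i.]
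\item If $K$ is an $\varepsilon$-FNE, then $\Gamma_i:=E_i^\top(I+P_i)^{-1}E_i\preceq\varepsilon I$ for all $i$.
\item If $Q_i\succeq qI$ for all $i$, with $q>0$, then $K$ is an $\varepsilon$-FNE for $\varepsilon=\max_i\|P_i\|\|E_i\|^2/q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $L_0=K_i-(I+P_i)^{-1}E_i$ and $F_L=F+K_i-L$. Completing the square gives
\begin{multline*}
Q_i+L^\top L+F_L^\top P_iF_L\\
=P_i-\Gamma_i+(L-L_0)^\top(I+P_i)(L-L_0).
\end{multline*}
For $L=L_0$ this Lyapunov equation shows that $(L,K_{-i})$ is admissible and that its cost matrix $P_L$ satisfies $P_i-P_L\succeq\Gamma_i$. Item \emph{i.} follows. For any admissible deviation $L$ it gives
\[
P_i-P_L\preceq\sum_{k\ge0}(F_L^k)^\top\Gamma_iF_L^k\preceq\frac{\|E_i\|^2}{q}P_L .
\]
Item \emph{ii.} follows, since $x_0^\top P_Lx_0\le\|P_i\||x_0|^2$ whenever the deviation is profitable.
\end{proof}

Hence FNE are characterised by $E_i=0$. They correspond, through $F=GA$ and $K_i=P_iGA$, to the positive semidefinite solutions of
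\begin{equation}\label{eq:ace}
P_i=\Psi_i:=Q_i+A^\top G(P_i+P_i^2)GA,
\end{equation}
$i=1,\ldots,N$. Admissibility is automatic by \eqref{eq:lyap}.

\section{Structure of approximate FNE}\label{sec:structure}
A lower bound on the range has to account for all approximate equilibria, including any that are far from an exact one. The first step is therefore a bound that does not depend on the dimension. Lemmas~\ref{le:bound}--\ref{le:two} hold for matrices of any range.

\begin{lemma}\label{le:bound}
If $\alpha:=\|A\|/2+2N\sqrt\varepsilon<1$, then every $\varepsilon$-FNE satisfies
\[
1+\|P\|\le\frac{1+\|Q\|}{1-\alpha^2},\qquad \|E_i\|^2\le\varepsilon(1+\|P\|).
\]
\end{lemma}
\begin{proof}
Let $p=\|P\|$. Lemma~\ref{le:res} gives the bound on $E_i$. It also gives $\|G^{1/2}E_i\|\le\sqrt\varepsilon$, because $G\preceq(I+P_i)^{-1}$. Now $F=G(A-\sum_iE_i)$, while $\|P^{1/2}G\|\le1/2$ and $\|P^{1/2}G^{1/2}\|\le1$. Thus
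\[
t:=\|P^{1/2}F\|\le\|A\|/2+N\sqrt\varepsilon .
\]
Since $\sum_iP_i^2\preceq pP$, the matrix obtained by stacking the gains $K_i=P_iF+E_i$ has norm at most $t\sqrt p+\sqrt{N\varepsilon(1+p)}$. Summing \eqref{eq:lyap} over $i$ yields
\begin{align*}
p&\le\|Q\|+t^2+\big(t\sqrt p+\sqrt{N\varepsilon(1+p)}\big)^2\\
&\le\|Q\|+(1+p)\alpha^2. \qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{le:pert}
Let $K$ be a FNE of a game with $Q_i\succeq qI$, $q>0$, and $\|P_i\|\le M$. There are $\gamma_0,C>0$, depending only on $q$, $M$ and $N$, with the following property. If $A'$, $Q_i'$, $K_i'$ are within $\gamma\le\gamma_0$ of $A$, $Q_i$, $K_i$ in norm, then $K'$ is a $C\gamma^2$-FNE of the game with matrices $A'$, $Q_i'$.
\end{lemma}
\begin{proof}
By \eqref{eq:lyap}, $\|K_i\|^2\le M$, $\|F\|^2\le M/q$ and $P_1-F^\top P_1F\succeq qI$. For small $\gamma$ the last inequality holds for $F'$ with $q/2$ in place of $q$. Hence $\|(F')^k\|^2\le(M/q)(1-q/(2M))^k$. The difference $P_i'-P_i$ solves a Lyapunov equation for $F'$ with a forcing term of norm $O(\gamma)$. Thus $P_i'-P_i$ and $E_i'$ are $O(\gamma)$, and Lemma~\ref{le:res} applies.
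\end{proof}

For two players, set
\[
\Delta=Q_1-Q_2,\quad D=P_1-P_2,\quad \tilde K=K_1-K_2 .
\]
Fix upper bounds on $\|Q\|$ and $\|A\|$, the latter less than $2$, and let $\varepsilon$ be small in terms of them. Write $M\approx M'$ if $\|M-M'\|\le C\sqrt\varepsilon$, where $C$ depends only on these bounds. By Lemma~\ref{le:bound} and \eqref{eq:lyap}, the matrices $P_i$, $K_i$ and $F$ of an $\varepsilon$-FNE are uniformly bounded, so the relation $\approx$ is preserved under multiplication by them.

\begin{lemma}\label{le:two}
Under these conditions, every $\varepsilon$-FNE of a two-player game satisfies
\begin{subequations}\label{eq:two}
\begin{align}
F&\approx GA,\qquad \tilde K\approx DF,\label{eq:two_a}\\
D&\approx\Delta+\sym(A^\top\tilde K),\label{eq:two_b}\\
P&\approx Q+\tfrac12\big(A^\top A-F^\top F+\tilde K^\top\tilde K\big).\label{eq:two_c}
\end{align}
\end{subequations}
\end{lemma}
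\begin{proof}
By Lemma~\ref{le:bound}, $K_i\approx P_iF$. This gives \eqref{eq:two_a} and turns \eqref{eq:lyap} into $P_i\approx Q_i+K_i^\top K_i+\sym(F^\top K_i)$. Substitute $K_{1,2}=(A-F\pm\tilde K)/2$, then subtract and add the two relations.
\end{proof}

We now define the game used for the main result. Take the path $v_n,\ldots,v_1,y_1,\ldots,y_n$ and attach a leaf $w_j$ to each $v_j$. This tree has $3n$ nodes, degrees at most three and diameter $2n$, and
\begin{equation}\label{eq:dist}
\dist(w_j,y_l)=j+l .
\end{equation}
Write $x=(v,y,w)$ with $v,y,w\in\mathbb R^n$, and use these letters as subscripts for blocks of matrices. Let $S$ be the shift with $Se_1=0$ and $Se_{j+1}=e_j$. For $\eta=1/10$ and a parameter $d\ge1$, the \emph{tree game} is the network game
\begin{gather}
A=\frac4d\begin{bmatrix}\eta S&e_1e_1^\top&0\\0&\frac2\eta S&0\\0&0&0\end{bmatrix},\label{eq:treeA}\\
x^\top Q_{1,2}\,x=\tfrac12\big(|v\pm dw|^2+d^2|w|^2+|y|^2\big).\label{eq:treeQ}
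\end{gather}
Both halves of the path carry the state towards the centre, where a single link joins them. The players disagree only about the sign that $w_j$ should have relative to $v_j$. Note that $Q=\diag(I,I,2d^2I)$, that the only non-zero blocks of $\Delta$ are $\Delta_{vw}=\Delta_{wv}=dI$, and that
\begin{equation}\label{eq:treebounds}
\|A\|\le84/d,\qquad \tfrac18I\preceq Q_i\preceq2d^2I .
\end{equation}
Define $\varphi(Y)=2(I+YY^\top)^{-1}Y$. This map replaces each singular value $s$ of $Y$ by $2s/(1+s^2)\le1$.

\begin{lemma}\label{le:tree}
There is an absolute constant $d_0$ such that for each $d\ge d_0$ there is $\varepsilon_0>0$, independent of $n$, with the following property. Let $K$ be an $\varepsilon_0$-FNE of a game whose system and weight matrices are within $\sqrt{\varepsilon_0}$ of \eqref{eq:treeA}, \eqref{eq:treeQ}, and let $Y=\frac d2F_{vy}$. Then $\|K_i\|\le2$ and
\begin{gather}
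\|(K_1)_{wy}-Y\|\le\tfrac1{80},\quad\|(K_2)_{wy}+Y\|\le\tfrac1{80},\label{eq:KY}\\
\|Y-e_1e_1^\top+S^\top\varphi(Y)S\|\le\tfrac1{20}.\label{eq:Y}
\end{gather}
\end{lemma}
\begin{proof}
Apply Lemma~\ref{le:two} with $\varepsilon=\varepsilon_0$. The perturbation of the data is absorbed by $\approx$, so \eqref{eq:two} holds with the unperturbed $A$, $Q$ and $\Delta$. The constants in $\approx$ depend only on $d$. Given $d$, choose $\varepsilon_0$ so small that each of the finitely many errors denoted by $\approx$ below is at most $d^{-3}$. The constants in $O(\cdot)$ are absolute.

Let $\Pi$ be the orthogonal projection onto the $w$-coordinates, so that $A\Pi=\Pi A=0$. By \eqref{eq:two_a}, $F\Pi\approx0$ and $\tilde K\Pi\approx0$. Then \eqref{eq:two_c} gives $(P-Q)\Pi\approx0$, whence $P\Pi\approx\Pi P$ and $G\Pi\approx\Pi G$. With $z=(v,y)$, it follows that
\begin{equation}\label{eq:Fzz}
\Pi F\approx0,\qquad F_{zz}\approx(I+P_{zz})^{-1}A_{zz}.
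\end{equation}
Let $Z=\frac d2F_{vz}=[\,V\ \ Y\,]$. Since $F=O(1/d)$, we have $Z=O(1)$. Up to $\approx$, the only non-zero block of $\Delta F$ is $(\Delta F)_{wz}=2Z$. By \eqref{eq:two_a} and \eqref{eq:two_b},
\[
\tilde K\approx\Delta F+\sym(A^\top\tilde K)F,
\]
and the last term has norm $O(d^{-2})\|\tilde K\|$. Hence, for large $d$, $\tilde K=O(1)$ and
\begin{equation}\label{eq:Kt}
\tilde K=\Delta F+O(d^{-2}).
\end{equation}
Now \eqref{eq:two_c} reads $I+P_{zz}=2(I+Z^\top Z)+O(d^{-2})$, and \eqref{eq:Fzz} becomes
\[
Z=[\,I\ \ 0\,](I+Z^\top Z)^{-1}\begin{bmatrix}\eta S&e_1e_1^\top\\0&\frac2\eta S\end{bmatrix}+O(d^{-2}).
\]
Put $T=(I+ZZ^\top)^{-1}$, so that $(I+Z^\top Z)^{-1}=I-Z^\top TZ$. The two blocks of the last equation are
\begin{subequations}\label{eq:VY}
\begin{align}
V&=\eta(I-V^\top TV)S+O(d^{-2}),\label{eq:VY_a}\\
Y&=(I-V^\top TV)e_1e_1^\top-\tfrac2\eta V^\top TYS+O(d^{-2}).\label{eq:VY_b}
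\end{align}
\end{subequations}
As $0\preceq V^\top TV\preceq I$, \eqref{eq:VY_a} gives $\|V\|\le\eta+O(d^{-2})$. Consequently, both $\|V^\top TV\|$ and $\|V/\eta-S\|$ are at most $\eta^2+O(d^{-2})$. Moreover, $\|2TY\|\le\|2TZ\|\le1$ and
\[
2TY-\varphi(Y)=-TVV^\top\varphi(Y),
\]
which also has norm at most $\eta^2+O(d^{-2})$. Inserting these three estimates in \eqref{eq:VY_b} bounds the left-hand side of \eqref{eq:Y} by $3\eta^2+O(d^{-2})$. This is at most $1/20$ for large $d$.

The matrix $e_1e_1^\top-S^\top\varphi(Y)S$ is block diagonal with norm one, so $\|Y\|\le21/20$. Finally, $K_{1,2}\approx(A-F\pm\tilde K)/2$ and \eqref{eq:Kt} give $(K_{1,2})_{wy}=\pm Y+O(d^{-2})$ and $\|K_i\|\le\|V\|+\|Y\|+O(1/d)\le2$.
\end{proof}

\section{Conditions on the range of FNE}\label{sec:range}
Measure the strength of the coupling in a game by
\[
\kappa=\|A\|^2\Big(1+\sum_{i=1}^N\|Q_i\|\Big).
\]

\begin{theorem}\label{th:main}
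For every $\bar a>0$ there are $\bar q,\varepsilon_0>0$ such that, for every $n\ge1$, there is a two-player network game on a tree with degrees at most three and diameter $2n$ which satisfies
\[
\|A\|\le\bar a,\qquad\tfrac18I\preceq Q_i\preceq\bar qI,\qquad\kappa\le4\cdot10^4,
\]
and has the following properties.
\begin{enumerate}[i.]
\item The game has a unique FNE. It satisfies $\|F\|\le\bar a$ and $\|K_i\|\le2$. For each $j=1,\ldots,n$, both gains have an entry of modulus at least $4/5$ that links two nodes at distance $2j$.
\item Every $\varepsilon_0$-FNE satisfies $\|K_i-L\|\ge1/20$ for $i=1,2$ and every matrix $L$ of range $n$. In particular, no $\varepsilon_0$-FNE has range $n$.
\item Item ii. holds for every game whose system and weight matrices are within $\sqrt{\varepsilon_0}$ of $A$, $Q_1$, $Q_2$ in norm.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the tree game with $d=\max(d_0,84/\bar a)$, and $\varepsilon_0$ from Lemma~\ref{le:tree}. The bounds on the data follow from \eqref{eq:treebounds}.

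For item \emph{i.}, let $\mathcal L_j$, $j=1,\ldots,n+1$, be the coordinate subspace of those nodes among $v_j,w_j,y_{j-1}$ that exist. These subspaces decompose the state space orthogonally, and each is invariant under $Q_1$ and $Q_2$. Also $A\mathcal L_1=0$ and $A\mathcal L_{j+1}\subset\mathcal L_j$, so that $A^\top\mathcal L_j\subset\mathcal L_{j+1}$.

Any solution of \eqref{eq:ace} has $P_i=Q_i$ on $\mathcal L_1$. If $P_1$ and $P_2$ leave $\mathcal L_j$ invariant, then \eqref{eq:ace} shows that they leave $\mathcal L_{j+1}$ invariant, and it determines them there from their restrictions to $\mathcal L_j$. There is thus at most one positive semidefinite solution, and the same recursion constructs one.

For this solution $F=GA$ has norm at most $\|A\|$ and maps $\mathcal L_{j+1}$ into $\mathcal L_j$. Hence $Y$ is diagonal, and \eqref{eq:Y} gives
\[
|Y_{11}-1|\le\tfrac1{20},\qquad|Y_{j+1,j+1}+\varphi(Y_{jj})|\le\tfrac1{20}.
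\]
By induction, $0.9\le|Y_{jj}|\le1.05$. Item \emph{i.} follows from \eqref{eq:dist} and Lemma~\ref{le:tree}.

For items \emph{ii.} and \emph{iii.}, let $K$ be as in Lemma~\ref{le:tree}. We claim that
\begin{equation}\label{eq:claim}
\max\big(|Ye_n|,|Y^\top e_n|\big)>\tfrac1{16}.
\end{equation}
Suppose not, and let $\nu\ge0$ be the number of singular values of $Y$ that are at least $1/2$. Since $\|Y\|\le2$, the matrix $\varphi(Y)$ has at least $\nu$ singular values no smaller than $4/5$. Its last column and last row have norm at most $1/8$, because
\[
\varphi(Y)=2(I+YY^\top)^{-1}Y=2Y(I+Y^\top Y)^{-1}.
\]
Setting them to zero changes $\varphi(Y)$ by at most $1/4$ in norm. The matrix $\Phi$ obtained by deleting them therefore has at least $\nu$ singular values no smaller than $11/20$. Now
\[
e_1e_1^\top-S^\top\varphi(Y)S=\diag(1,-\Phi)
\]
has at least $\nu+1$ such singular values. By \eqref{eq:Y}, $Y$ has at least $\nu+1$ singular values no smaller than $1/2$. This contradiction proves \eqref{eq:claim}.

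By \eqref{eq:KY} and \eqref{eq:claim}, the last row or the last column of $(K_i)_{wy}$ has norm at least $1/16-1/80=1/20$. By \eqref{eq:dist}, every matrix of range $n$ vanishes on this row and this column.
\end{proof}

\begin{remark}
The proof does not require an approximate equilibrium to be close to the exact one. The central link supplies one large singular value, $\varphi$ keeps large singular values large, and so one must be lost at an end of the path. The counting is in the spirit of the obstructions for almost commuting matrices of \cite{Voi}. By contrast, each single-player problem with data $(A,Q_i)$ meets the hypotheses of \cite{Shin} uniformly in $n$, so its optimal gain decays exponentially.
\end{remark}

\begin{remark}
Time-varying linear gains do not help. Suppose that gains $K_i(k)$ have cost matrices $P_i(k)$ that are bounded in $k$, and that no player saves more than $\varepsilon_0|x(k)|^2$ by changing its gain at a single time $k$. Completing the square gives Lemma~\ref{le:res}.i with $K_i(k)$, $F(k)$ and $P_i(k+1)$. The proofs of Lemmas~\ref{le:bound}, \ref{le:two} and \ref{le:tree} apply with norms replaced by their suprema over $k$. They yield \eqref{eq:Y} with $Y(k)$ as the first term and $Y(k+1)$ inside $\varphi$. If the gains have range $n$ at time $k+1$, the count above gives $\nu(k)\ge\nu(k+1)+1$. Hence they cannot have range $n$ at $n+1$ consecutive positive times.
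\end{remark}

The next result shows that $\kappa$ is the relevant quantity. By Theorem~\ref{th:main}, its constant $1/12$ cannot be raised to $4\cdot10^4$, even if $\|A\|$ is also required to be arbitrarily small.

\begin{theorem}\label{th:weak}
Consider a network game with $\kappa\le1/12$ and let $\sigma=\sum_i\|Q_i\|$.
\begin{enumerate}[i.]
\item There is a unique FNE, and $|(K_i)_{jl}|\le Ce^{-\mu\dist(j,l)}$, where $C,\mu>0$ depend only on $\sigma$.
\item Suppose that $Q_i\succeq qI$, $q>0$, and that balls of radius $r$ have at most $b(1+r)^b$ nodes for all $r$. Then for each $\varepsilon\le1/2$ there is an $\varepsilon$-FNE of range $C'\log(1/\varepsilon)$, where $C'$ depends only on $\sigma$, $q$, $b$ and $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
Give $N$-tuples of matrices the norm $\sum_i\|\cdot\|$. For a positive semidefinite tuple $(P_i)$ of norm $s$, we have $\|G\|\le1$ and $\|P_iG\|^2\le\|P_i\|\|GPG\|\le\|P_i\|/4$. Hence the map $\Psi$ in \eqref{eq:ace} satisfies $\sum_i\|\Psi_i\|\le\sigma+\frac54\|A\|^2s$. The convex set of such tuples with $s\le2\sigma$ is therefore invariant and contains every positive semidefinite fixed point.

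Differentiate in a direction $(U_i)$ of norm one, not necessarily symmetric. The derivative of $G$ is $-G(\sum_iU_i)G$. The derivatives of $GP_iG$ and of $(GP_i)(P_iG)$ then have norms at most
\[
\|U_i\|+2\|P_i\|\quad\text{and}\quad\|P_i\|^{1/2}\|U_i\|+\|P_i\|/2 .
\]
Their sum over $i$ is at most $3/2+3s\le6(1+\sigma)$. Thus $\Psi$ has derivative of norm at most $1/2$ on the set, and a unique fixed point $P^\star$ there.

For the decay we use the conjugation of \cite{CT}. Fix a node $l$ and let $W_t=\diag_j(e^{t\dist(j,l)})$. For $M$ of range $1$,
\[
W_tMW_t^{-1}=e^{-t}M_{-}+M_0+e^tM_{+}.
\]
Taking $t$ imaginary exhibits $M_\pm$ as Fourier coefficients of a function of constant norm $\|M\|$. Hence $\|W_tMW_t^{-1}-M\|\le2(e^t-1)\|M\|$ for $t\ge0$.

The tuple $P^t=(W_tP_i^\star W_t^{-1})$ is a fixed point of the map $\Psi^t$ obtained by conjugating $A$, $A^\top$ and $Q_i$ separately in \eqref{eq:ace}. Within distance $1/2$ of $P^\star$ we have $\|G\|\le2$, so the second derivative of $\Psi$ is bounded in terms of $\sigma$. There are consequently $\delta\in(0,1/2]$ and $\mu>0$, depending only on $\sigma$, such that on the ball of radius $\delta$ about $P^\star$ the map $\Psi$ is $3/4$-Lipschitz and differs from $\Psi^t$ by at most $\delta/8$ for $0\le t\le\mu$. Any fixed point of $\Psi^t$ in this ball is within $\delta/2$ of $P^\star$. By continuity in $t$, $P^t$ stays in the ball. Thus $\|W_\mu K_iW_\mu^{-1}\|\le C$, which proves item \emph{i.}

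Under the growth condition, truncating $K_i$ to range $r$ changes its row and column sums, and hence its norm, by $O(e^{-\mu r/2})$. Item \emph{ii.} follows from Lemma~\ref{le:pert}.
\end{proof}

Finally, let $H$ be the adjacency matrix of the cycle with $n\ge3$ nodes. Call a game \emph{homogeneous} if $A=a(H)$ and $Q_i=\sigma_i(H)$, where $a$ and $\sigma_i$ are affine functions and $\sigma_i>0$ on $[-2,2]$. Each eigenvalue $\lambda$ of $H$ then defines a scalar game with parameters $a(\lambda)$ and $\sigma_i(\lambda)$. By \cite[Theorem~2.ii]{NSM}, a scalar game with positive weights has at least one FNE for every value of $a$. It may, however, be impossible to choose one continuously in $\lambda$.

\begin{theorem}\label{th:cycle}
Consider homogeneous games on the cycle.
\begin{enumerate}[i.]
\item For any $a,\sigma_1,\ldots,\sigma_N$ there is $C$ such that, for all $n$ and all $r\ge C$, there is a $Cr^{-2}$-FNE of range $r$.
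\item Let $N=2$, $a=\sqrt2$ and $\sigma_{1,2}(\lambda)=1/10\pm\lambda/40$. There is $c>0$ such that every $\varepsilon$-FNE of range $r$, with $1\le r\le cn$, has $\varepsilon\ge cr^{-2}$. If its gains are also circulant, then $\varepsilon\ge c$.
\end{enumerate}
\end{theorem}
\begin{proof}
For item \emph{i.}, choose for every $\lambda\in[-2,2]$ a scalar FNE with values $p_i(\lambda)$ and gains $k_i(\lambda)$. By \eqref{eq:ace}, $p_i\le\sigma_i+a^2$. For any symmetric $\hat H$ with $\|\hat H\|\le2$, the matrices $k_i(\hat H)$ form a FNE of the game with data $a(\hat H)$, $\sigma_i(\hat H)$. Let $m=\lfloor r/8\rfloor\ge2$. If $n<4m$, take $\hat H=H$. Otherwise $\hat H$ is constructed by the folding used for local cosine bases (\cite{CoM}), as follows.

Cut the cycle into at least two arcs with between $2m$ and $4m$ nodes each. At every cut, pair the $t$-th node on the right with the $t$-th node on the left, for $t=1,\ldots,m$. Let $R$ be the orthogonal matrix that rotates the $t$-th pair by the angle $\frac\pi4\frac{m-t}{m-1}$ and fixes all other coordinates. In $R^\top HR$, the identity block joining consecutive pairs becomes $I+O(1/m)$. The block $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ of the cut edge becomes $\diag(1,-1)$, and all other edges are unchanged.

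Hence $R^\top HR=H'+O(1/m)$, where $H'$ is $H$ with each cut edge replaced by the diagonal entries $1$ and $-1$. The matrix $H'$ does not couple different arcs, and $\|H'\|\le2$. For $\hat H=RH'R^\top$, the gains $k_i(\hat H)=Rk_i(H')R^\top$ have range $8m$. Since $\|\hat H-H\|=O(1/m)$, Lemma~\ref{le:pert} proves item \emph{i.}

For item \emph{ii.}, we may assume that $\varepsilon$ is small. Below, $C$ denotes absolute constants. With $X=I+P$, Lemma~\ref{le:two} gives $F\approx\sqrt2X^{-1}$, $\tilde K\approx\sqrt2DX^{-1}$ and
\[
D^2\approx g(X),\qquad g(\xi)=\xi^3-\tfrac{11}5\xi^2+1 .
\]
Since $X\succeq I$ and $g<-0.08$ on $[1,1.9]$, the spectrum of $X$ lies above $1.9$. Let $h$ be the inverse of $g$ on $[3/2,\infty)$, which is smooth. Smooth functions are Lipschitz, with constants independent of dimension, on symmetric matrices with spectra in a fixed compact interval. (Extend the function to one with compact support and use Fourier inversion.) Thus $X\approx h(D^2)$, and \eqref{eq:two_b} becomes
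\[
f(D)\approx H/20,\qquad f(s)=s\big(1-2/h(s^2)\big).
\]
The function $f$ is odd and smooth. With $s_*=1/\sqrt5$, it is negative on $(0,s_*)$ and positive on $(s_*,\infty)$. On $[-s_*,s_*]$ we have $|f|\le s_*/19<1/40$.

The symmetric matrix $\hat D=\Delta+\sym(A^\top\tilde K)$ has range $r$, and $\hat D\approx D$. Therefore
\[
\gamma:=\|f(\hat D)-H/20\|\le C\sqrt\varepsilon .
\]
Since $\hat D$ commutes with $f(\hat D)$, also $\|H\hat D-\hat DH\|\le C\gamma$.

Let $m=\beta r$, where $\beta$ is a large integer fixed below, and suppose that $n\ge3m$. For $\theta\in[\pi/4,3\pi/4]$, let $\mathcal W_\theta$ be the two-dimensional space of vectors that are combinations of $\cos j\theta$ and $\sin j\theta$ on $\mathcal I=\{1,\ldots,m\}$ and vanish elsewhere. A unit vector $\psi\in\mathcal W_\theta$ has amplitude at most $C/\sqrt m$. Extend its sinusoid to $\{-r,\ldots,m+r+1\}$ to obtain $\tilde\psi$, so that $|\tilde\psi-\psi|\le C\beta^{-1/2}$.

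The vector $(H-2\cos\theta)\tilde\psi$ is supported at distance greater than $r$ from $\mathcal I$. Hence $\chi=\hat D\tilde\psi$ satisfies
\[
\chi_{j+1}-2\chi_j\cos\theta+\chi_{j-1}=\omega_j,\qquad j\in\mathcal I,
\]
where $\omega=(H\hat D-\hat DH)\tilde\psi$. The particular solution $\sum_{l=1}^{j-1}\omega_l\sin((j-l)\theta)/\sin\theta$ has norm at most $\sqrt2\,m|\omega|\le C\gamma m$ on $\mathcal I$, and the homogeneous solutions are the sinusoids. Outside $\mathcal I$, $\hat D\psi$ depends on only $2r$ entries of $\psi$. Altogether, the distance from $\hat D\psi$ to $\mathcal W_\theta$ is at most
\[
\rho:=C(\gamma m+\beta^{-1/2}).
\]
If the gains are circulant, then $\omega=0$ and the term $\gamma m$ can be omitted.

Let $s(\theta)$ be the largest eigenvalue of the compression of $\hat D$ to $\mathcal W_\theta$, which is continuous in $\theta$. A corresponding unit eigenvector $\psi$ satisfies $|\hat D\psi-s(\theta)\psi|\le\rho$. By the spectral theorem, $|f(\hat D)\psi-f(s(\theta))\psi|\le C\rho$. Also $|(H-2\cos\theta)\psi|\le C/\sqrt m$. Hence
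\begin{equation}\label{eq:select}
\big|f(s(\theta))-\tfrac1{10}\cos\theta\big|\le C(\gamma+\rho).
\end{equation}

Suppose that the right-hand side of \eqref{eq:select} is less than $\tau:=|f(s_*/2)|$, noting that $0<\tau<1/40$. Then $s(\pi/4)>s_*$ and $s(3\pi/4)<-s_*$. There are thus $\theta_1<\theta_2$ with $s(\theta_1)=s_*/2$ and $s(\theta_2)=-s_*/2$. By \eqref{eq:select}, $\cos\theta_1<0<\cos\theta_2$, which is impossible.

Therefore $C(\gamma+\rho)\ge\tau$. Fix $\beta$ so that the terms in $\beta^{-1/2}$ contribute at most $\tau/2$. Then $\gamma r$ is bounded below by a positive constant, and for circulant gains so is $\gamma$. Since $\gamma\le C\sqrt\varepsilon$, item \emph{ii.} follows.
\end{proof}

\begin{remark}
In the game of item ii., no exact FNE has range $r$ with $1\le r\le cn$. Accurate equilibria of bounded range exist by item i., but on long cycles their gains cannot be the same at every node, although the game is.
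\end{remark}

\section{Example}\label{sec:example}
Consider the FNE of the tree game as $d\to\infty$ with $n$ fixed. Row $j$ of $Z$ has non-zero entries only in the columns of $v_{j+1}$ and $y_j$. Call their limits $V_j$ and $Y_j$. By \eqref{eq:VY}, $V_1=\eta$, $Y_1=1$ and, as long as the nodes exist,
\[
V_{j+1}=\frac{\eta(1+Y_j^2)}{1+V_j^2+Y_j^2},\quad
Y_{j+1}=-\frac{2V_jY_j/\eta}{1+V_j^2+Y_j^2}.
\]
The entries of $K_1$ from $y_j$ to $w_j$ are thus approximately $1$, $-0.995$, $0.990$, $-0.990$ for $j=1,2,3,4$, in line with Theorem~\ref{th:main}.i.

The recursion has a simple interpretation. At $w_j$ the players apply opposite inputs, which cancel and cost each of them $(V_jv_{j+1}+Y_jy_j)^2$. One step earlier, both want to reduce this waste. They do so by steering $v_{j+1}$ according to the state $y_{j+1}$, which predicts the next value of $y_j$. The conflict at $w_{j+1}$ then involves $y_{j+1}$, and the dependence passes outwards without attenuation.

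In the game of Theorem~\ref{th:cycle}.ii, the scalar equilibria solve $f(p_1-p_2)=\lambda/20$. At $\lambda=0$ there are three, with $(p_1,p_2)$ approximately equal to $(0.724,0.276)$, $(0.466,0.466)$ and $(0.276,0.724)$. At $\lambda=2$ the first player must be on the upper branch $p_1-p_2>s_*$, and at $\lambda=-2$ the roles are reversed. The curve that joins these branches folds back on itself, so every choice of scalar equilibria jumps at some $\lambda$.

\section{Conclusion}\label{sec:conclusion}
The conditions that make optimal control of a network local do not make Nash equilibria local. For linear state-feedback strategies and players acting at every node, a fixed worst-case tolerance can require a range proportional to the diameter, even when the plant is strongly stable and the equilibrium is unique. Weak coupling restores exponential decay, and homogeneity on a cycle gives the sharp intermediate range $\varepsilon^{-1/2}$. The lower bounds do not cover nonlinear strategies, strategies with memory, costs averaged over the nodes, or games with one player and one local cost per node.

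\end{document}
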